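# Asymptotically optimal sample sizes for data-based power capacity optimization

Claude

*Autonomous unpublished manuscript*

**Abstract—** A consumer reserves yearly and monthly power capacity using $N$ independent realizations of the vector of monthly peaks. The peaks are bounded, and their joint law is otherwise arbitrary. We study how large $N$ must be for the expected cost to be within a given tolerance of the optimum with probability $1-\delta$. We construct a plan from weighted averages of the ordered observations, give a finite-sample guarantee for it, and prove that its worst-case sample size is asymptotically the smallest possible in two regimes: $\delta\to0$ at any fixed nontrivial tolerance, and vanishing tolerance at any fixed $\delta\le0.02$. In the second regime, minimizing the empirical cost takes asymptotically four times as many samples. In the case study of Manganini, Falsone, Siroky and Prandini, the certified sample size falls from $7.3\cdot10^7$ to $3404$.

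## I. INTRODUCTION

Large electricity consumers may be required to reserve power capacity before their demand is known. Under the Czech tariff studied by Manganini, Falsone, Siroky and Prandini [1], one amount is reserved for the whole year, supplements are bought month by month at a higher price, and any excess of the monthly peak is penalized.

Theorem 1 of [1] concerns the minimizer of the empirical cost, known as the sample average approximation (SAA). Let $\gamma$ be the unit penalty and $\mathcal Q$ a bound on the peaks. For $0<\varepsilon<e/(2\log_2e)$, the theorem shows that SAA is within $2\varepsilon\gamma\mathcal Q$ of the optimal expected cost, with probability at least $1-\delta$, if

$$N\ge\frac{4608}{\varepsilon^2}\Big[\ln\frac{96}{\delta}+d\ln\frac{192e}{\varepsilon}+d\ln\ln\frac{192e}{\varepsilon}\Big],\qquad d=4\log_2(4e).\tag{1}$$

The authors of [1] could not handle this many samples and asked for a less conservative approach.

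With a single period, this is the newsvendor problem. High-probability bounds and lower bounds of matching order are available for it, [2]–[5], and horizon-free bounds are known for some inventory policies, [6]. In particular, applying the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [7] to each month already replaces (1) with

$$N\ge 18\,\varepsilon^{-2}\ln(24/\delta),\tag{2}$$

so we take (2) as the benchmark. Exact constants are known for *expected* regret: see [8] for the newsvendor, where SAA is asymptotically optimal, and [9] for local results on linear problems. Decisions with optimal exponential guarantees are studied in general settings in [10], [11]. The former controls cost rather than regret, and a hard threshold on regret lies outside the assumptions of the main theorem of the latter.

In this work we determine the exact constants for the guarantee of [1], keeping its assumptions of bounded peaks and unrestricted dependence between months. Let $q$ be the ratio of the yearly price to the penalty. We give a plan for which (2) can be multiplied by $q(1-q)\le1/4$. Its failure probability has the optimal exponent at every nontrivial tolerance. For fixed $\delta\le0.02$ and $\varepsilon\to0$, it also attains the optimal sample size, which is one quarter of that of SAA. To our knowledge, these optimality results are new even for one period.

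Several ingredients come from earlier work. Integration over capacity levels and Bernoulli worst cases appear in [5], [8]. At each level we use Manski's fractional minimax-regret allocation [12]. Fractional decisions also arise under nonlinear regret criteria [13], and averages of order statistics under risk aversion [14]. The use of relative entropy follows [10], [11], and our confidence bands come from Reeve's martingale [15]. The lower bounds are two-point testing arguments in the manner of [16]. Our Gaussian inequality (Lemma 4) builds on a theorem of Székely and Bakirov [17].

## II. PROBLEM FORMULATION AND PROPOSED SOLUTION

We allow any number $M\ge1$ of months, with $M=12$ in [1]. Prices satisfy $0<c_y<c_m<\gamma$. A plan $x=(x_y,x_1,\dots,x_M)\ge0$ has expected cost

$$J(x)=\sum_{m=1}^M\Big(c_yx_y+c_mx_m+\gamma\,\mathbb E[Q_m-x_y-x_m]_+\Big),$$

whose minimum is $J^\star$. The vector $Q=(Q_1,\dots,Q_M)$ has an unknown law on $[0,\mathcal Q]^M$, and we observe $N$ independent copies of it. Set

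$$q=c_y/\gamma,\qquad V=q(1-q),\qquad \rho=2\varepsilon/M,$$

$$p_m(t)=\mathbb P\{Q_m>t\},\qquad \hat p_m(t)=\tfrac1N\#\{i:Q_m^{(i)}>t\}.$$

A *rule* is a possibly randomized map from data to plans, which may depend on the prices, $\mathcal Q$ and $\varepsilon$. It *fails* when

$$J(x)>J^\star+2\varepsilon\gamma\mathcal Q.$$

The strict form of the guarantee in [1] is recovered by an arbitrarily small decrease of $\varepsilon$. If $\rho\ge V$, the plan $x_y=(1-q)\mathcal Q$, $x_m=0$ never fails (see Section III). The nontrivial range is therefore $0<\rho<V$, and there we define the *hedged rule* in three steps.

*Step 1: a band.* Let $\mathrm{kl}(s,p)=s\ln\frac sp+(1-s)\ln\frac{1-s}{1-p}$. For $r>0$ and $s\in[0,1]$, write

$$[l_r(s),u_r(s)]=\{p\in[0,1]:\mathrm{kl}(s,p)\le r\}.$$

With $H(\alpha,\beta)=\alpha\beta/(\alpha+\beta)$ for $\alpha+\beta>0$, define

$$g(r)=\max_{s\in[0,1]}H\big(q-l_r(s),\,u_r(s)-q\big).\tag{3}$$

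By Lemma 1 below, $g$ is an increasing bijection from $(0,\infty)$ onto $(0,V)$, and the maximizers lie in $(0,1)$. Let $I=g^{-1}$. Take $r=I(\rho)$ and a maximizer $s_0$. Let $L$ and $U$ be the tangent lines to $l_r$ and $u_r$ at $s_0$.

*Step 2: a demand curve for each month.* For a normalized price $a\in[0,1]$, put

$$\psi(a,s)=\min\Big\{1,\frac{[a-L(s)]_+}{U(s)-L(s)}\Big\},\qquad \zeta_m(a)=\int_0^{\mathcal Q}\big(1-\psi(a,\hat p_m(t))\big)\,dt.$$

The integral is a finite sum over the gaps between $0$, the ordered observations and $\mathcal Q$. It is continuous and nonincreasing in $a$.

*Step 3: sharing the yearly price among the months.* Solve the concave program

$$\max_{\pi\in\Pi}\ \sum_{m=1}^M\int_0^{\pi_m}\zeta_m(a)\,da,\qquad \Pi=\Big\{\pi:\ 0\le\pi_m\le\frac{c_m}\gamma,\ \sum_m\pi_m=Mq\Big\}.\tag{4}$$

Given a solution $\hat\pi$, buy a cheapest plan satisfying $x_y+x_m\ge\zeta_m(\hat\pi_m)$ for all $m$. Here and in SAA, ties are broken in any measurable way.

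Let $F_H(N,\varepsilon)$ and $F_S(N,\varepsilon)$ be the suprema, over all laws on $[0,\mathcal Q]^M$, of the failure probabilities of the hedged rule and of SAA. Let $F^\star(N,\varepsilon)$ be the infimum of this supremum over all rules. Denote by $N_H$, $N_S$ and $N^\star$ the smallest sample sizes from which on the respective quantity is at most $\delta$. Since data can be discarded, no rule achieves confidence $1-\delta$ for every law with fewer than $N^\star$ samples.

**Theorem 1:** For every $N\ge1$,

$$F_H\le2Me^{-NI(\rho)}\le2Me^{-2N\rho^2/V}\qquad(0<\rho<V),\tag{5}$$

$$F_S\le2Me^{-N\rho^2/(2V+2\rho)}\qquad(\rho>0).\tag{6}$$

In particular, for $M=12$, confidence $1-\delta$ is ensured by

$$N\ge\frac{18V}{\varepsilon^2}\ln\frac{24}\delta\quad\text{(hedged rule, }\varepsilon<6V),\qquad N\ge\Big(\frac{72V}{\varepsilon^2}+\frac{12}\varepsilon\Big)\ln\frac{24}\delta\quad\text{(SAA)}.$$

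**Theorem 2:** Fix $M$, the prices and $\rho\in(0,V)$. Then

$$\lim_{N\to\infty}-\tfrac1N\ln F^\star=\lim_{N\to\infty}-\tfrac1N\ln F_H=I(\rho).$$

Hence $N^\star\sim N_H\sim\ln(1/\delta)/I(\rho)$ as $\delta\to0$.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and define $k_\delta$ by $\bar\Phi(k_\delta)=\delta$.

**Theorem 3:** Fix $M$ and the prices. Let $\varepsilon\to0$ and $N\to\infty$ with $2\rho\sqrt{N/V}\to R<\infty$. If $R\ge2$, then $F^\star$ and $F_H$ tend to $\bar\Phi(R)$. If $R\ge4$, then $F_S$ tends to $\bar\Phi(R/2)$. For every fixed $\delta\in(0,0.02]$, as $\varepsilon\to0$,

$$N^\star\sim N_H\sim\frac{M^2Vk_\delta^2}{16\,\varepsilon^2},\qquad N_S\sim\frac{M^2Vk_\delta^2}{4\,\varepsilon^2}.\tag{7}$$

One rule, which does not use $\delta$, is thus optimal in both limits. The limits do not involve the monthly prices, and they depend on $M$ only through the tolerance per month $\rho$.

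## III. PROOF OF THEOREM 1

In all proofs we rescale so that $\gamma=\mathcal Q=1$. Failure then means $J(x)-J^\star>M\rho$. Let

$$w(s)=\frac{q(1-s)+(1-q)s}{2\sqrt V}$$

be the tangent at $q$ to $\sqrt{s(1-s)}$. On $[0,1]$ it is positive and at least $\sqrt{s(1-s)}$, and $w(q)=\sqrt V$.

We first collect some facts about the intervals. Joint convexity of kl implies that $l_r(s)$ is convex and $u_r(s)=1-l_r(1-s)$ is concave in $(r,s)$. Both are continuous in $s\in[0,1]$, with $l_r(0)=0$ and $l_r(1)=e^{-r}$. For $0<s<1$, the point $l=l_r(s)$ lies in $(0,s)$ and solves $\mathrm{kl}(s,l)=r$, so

$$l_r'(s)=\frac{l(1-l)}{s-l}\ln\frac{s(1-l)}{l(1-s)}.\tag{8}$$

This tends to $\infty$ as $s\to1$. As $s\to0$ we have $s\ln(s/l)\to r$, hence $l/s\to0$ and $l_r'(s)\to0$. Thus $l_r'$ takes every positive value.

Next,

$$\mathrm{kl}(s,p)\le r\quad\Longrightarrow\quad|p-s|\le\sqrt{2rs(1-s)}+r.\tag{9}$$

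Indeed, with $\nu=s(1-s)$ and $b=|p-s|$,

$$\mathrm{kl}(s,p)=\int_s^p\frac{y-s}{y(1-y)}\,dy\ge\int_0^b\frac{y\,dy}{\nu+y}.$$

If $\nu=0$, this proves (9). Otherwise the last integral equals $b-\nu\ln(1+b/\nu)$ and increases strictly with $b$. At $b=\sqrt{2r\nu}+r$ it is at least $r$, because there $1+b/\nu\le e^{\sqrt{2r/\nu}}$.

Finally, completing the square shows that, for $\alpha+\beta>0$,

$$H(\alpha,\beta)=\min_{\theta\in\mathbb R}\big\{\theta^2\alpha+(1-\theta)^2\beta\big\}\le\frac{\alpha+\beta}4,\tag{10}$$

with minimizer $\theta=\beta/(\alpha+\beta)$.

**Lemma 1:** The function $g$ is an increasing bijection from $(0,\infty)$ onto $(0,V)$. Every maximizer $s$ in (3) lies in $(0,1)$ and satisfies $l_r(s)<q<u_r(s)$. For $r=I(\rho)$ the following hold.

(i) There is an affine function $A$ with $A(q)=\rho$ such that, for all $a,s\in[0,1]$,
$$A(a)\ge\big[H(a-L(s),U(s)-a)\big]_+.$$

(ii) $r\ge2\rho^2/V$.

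(iii) As $\rho\to0$, we have $r\sim2\rho^2/V$. Moreover, $(U(s)-s)/\sqrt{2r}$ and $(s-L(s))/\sqrt{2r}$ tend to $w(s)$ uniformly on $[0,1]$.

*Proof:* Let $h_r(s)$ be the function maximized in (3). Since $h_r(q)>0$, every maximizer has $l_r(s)<q<u_r(s)$. On $(0,1)$,

$$h_r'=-\theta^2l_r'+(1-\theta)^2u_r',\qquad\theta=\frac{u_r-q}{u_r-l_r}.\tag{11}$$

If $0$ were a maximizer, then as $s\to0$ we would have $l_r'\to0$ and $u_r'\to\infty$, with $\theta$ tending to a point of $(0,1)$. This gives $h_r'\to+\infty$, a contradiction. The endpoint $1$ is excluded symmetrically.

It follows that $0<g(r)<H(q,1-q)=V$. By (10), $h_r(s)$ is jointly concave and nondecreasing in $r$, so $g$ is concave and nondecreasing. Bounds (9) and (10) give $g(0+)=0$, and the choice $s=q$ gives $g(\infty)=V$. A concave nondecreasing function on $(0,\infty)$ that never attains its supremum is continuous and strictly increasing. This proves the first claims.

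(i) Note that $L\le l_r<u_r\le U$ on $[0,1]$. Take $\theta$ from (11) at $s_0$ and set

$$A(a)=\theta^2(a-L(s))+(1-\theta)^2(U(s)-a).$$

Because $h_r'(s_0)=0$, this expression does not depend on $s$. Choosing $s=s_0$ gives $A(q)=\rho$, and choosing $s=a$ gives $A(a)\ge0$. The bound by $H$ is (10).

(ii) Write $l=l_r(s_0)=q-\alpha$ and $u=u_r(s_0)=q+\beta$. Jensen's inequality, applied to $r=\frac12[\mathrm{kl}(s_0,l)+\mathrm{kl}(s_0,u)]$, gives $e^{-r}\le\sqrt{lu}+\sqrt{(1-l)(1-u)}$. By Cauchy–Schwarz and $\rho=H(\alpha,\beta)\le\sqrt{\alpha\beta}/2$,

$$e^{-2r}\le\frac{lu}q+\frac{(1-l)(1-u)}{1-q}=1-\frac{\alpha\beta}V\le1-\frac{4\rho^2}V\le e^{-4\rho^2/V}.$$

(iii) As $\rho\to0$, we have $r\to0$, and $s_0\to q$ by (9). Taylor expansion of kl shows that $(u_r(s)-s)/\sqrt{2r}$ and $(s-l_r(s))/\sqrt{2r}$ tend to $\sqrt{s(1-s)}$ on $(0,1)$. These functions are concave and differentiable, so they and their derivatives converge locally uniformly [18, Theorems 10.8 and 25.7]. Their tangents at $s_0$ therefore converge to $w$. Finally,

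$$h_r(q)\le\rho\le\big(u_r(s_0)-l_r(s_0)\big)/4,$$

and both bounds are asymptotic to $\sqrt{2rV}/2$. ∎

We use tangent lines because they hold at all capacity levels simultaneously, with no loss in the exponent.

**Lemma 2:** Let $r>0$, and let $L_1\le l_r$ and $U_1\ge u_r$ be affine on $[0,1]$. With probability at least $1-2Me^{-Nr}$,

$$L_1(\hat p_m(t))\le p_m(t)\le U_1(\hat p_m(t))\qquad\text{for all }m,t.$$

*Proof:* Fix $m$. By the quantile transformation we may write $\hat p_m(t)=G(p_m(t)-)$, where $G$ is the empirical distribution function of independent uniform variables $W_1,\dots,W_N$. We claim that, with probability at least $1-e^{-Nr}$, we have $L_1(G(p))\le p$ for all $p\in[0,1]$. Left limits then give the lower band. Applying the claim to $1-W_i$ and $s\mapsto1-U_1(1-s)$ gives the upper band, and a union bound finishes the proof.

Since $L_1(0)\le0$, the claim is trivial unless $L_1$ has positive slope. Choose $s_1\in(0,1)$ with $l_r'(s_1)$ equal to that slope, and put

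$$p_1=l_r(s_1),\qquad\lambda=\frac{s_1-p_1}{1-s_1},\qquad\kappa=r+\ln(1+\lambda).$$

The process $(1+\lambda)^{-N}(1+\lambda/p)^{NG(p)}$ is a martingale of mean one as $p$ decreases. By the maximal inequality [15, Lemmas 1 and 2], with probability at least $1-e^{-Nr}$,

$$G(p)\ln(1+\lambda/p)\le\kappa\qquad\text{for all }p\in(0,1].$$

Where $G(p)>0$, this reads $p\ge\ell(G(p))$, with $\ell(s)=\lambda/(e^{\kappa/s}-1)$. The function $\ell$ is convex, since $\ell'(s)=(\lambda/\kappa)(y/\sinh y)^2$ with $y=\kappa/(2s)$. From $r=\mathrm{kl}(s_1,p_1)$ we obtain

$$e^{\kappa/s_1}=1+\frac\lambda{p_1}=\frac{s_1(1-p_1)}{p_1(1-s_1)}.$$

Substituting and comparing with (8) gives $\ell(s_1)=l_r(s_1)$ and $\ell'(s_1)=l_r'(s_1)$. Hence $\ell\ge L_1$ on $(0,1]$, which proves the claim where $G(p)>0$. Where $G(p)=0$, which almost surely includes $p=0$, it follows from $L_1(0)\le0$. ∎

We now separate the months. By linear programming duality, the least purchase cost of a plan covering a profile $z\in[0,1]^M$ is

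$$C(z)=\max_{\pi\in\Pi}\pi^\top z.$$

The dual constraint $\sum_m\pi_m\le Mq$ can be taken as an equality because $z\ge0$ and $\sum_mc_m\ge Mq$. Consequently,

$$\sum_mf(\pi_m)=Mf(q)\qquad\text{for every affine }f\text{ and every }\pi\in\Pi.\tag{12}$$

An optimal plan never reserves more than $1$ in any month. Its profile $z_m^\star=x_y^\star+x_m^\star$ is bought at cost $C(z^\star)$ and minimizes $C(z)+\sum_m\int_{z_m}^1p_m$ on $[0,1]^M$. By the minimax theorem, there is $\pi^\star\in\Pi$ such that $(z^\star,\pi^\star)$ is a saddle point of $\pi^\top z+\sum_m\int_{z_m}^1p_m$. Thus

$$C(z^\star)=\pi^{\star\top}z^\star,\qquad p_m(t)\ge\pi_m^\star\ \ (t<z_m^\star),\qquad p_m(t)\le\pi_m^\star\ \ (t>z_m^\star).\tag{13}$$

Let $\sigma_m(t)=\mathbf 1\{t\ge z_m^\star\}$. Statements about $t\in[0,1]$ are understood to hold almost everywhere.

**Lemma 3:** Let $v_m:[0,1]\to[0,1]$ be measurable and set $\hat z_m=\int_0^1(1-v_m)$. Suppose that $\hat\pi\in\Pi$ satisfies $C(\hat z)=\hat\pi^\top\hat z$. Define

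$$D_m=(v_m-\sigma_m)(p_m-\hat\pi_m),\qquad T=\sum_m\int_0^1D_m(t)\,dt.$$

Then every cheapest plan $x$ covering $\hat z$ satisfies $J(x)-J^\star\le T$. Moreover,

$$\sum_m\int_0^1|v_m-\sigma_m|\,|p_m-\pi_m^\star|\,dt\le T.\tag{14}$$

*Proof:* Since $p_m$ is nonincreasing and $\int v_m=1-\hat z_m$, we have $\int_{\hat z_m}^1p_m\le\int v_mp_m$. Therefore

$$J(x)\le\hat\pi^\top\hat z+\sum_m\int v_mp_m,\qquad J^\star\ge\hat\pi^\top z^\star+\sum_m\int\sigma_mp_m.$$

Subtracting, and using $\hat z_m-z_m^\star=-\int(v_m-\sigma_m)$, proves the first claim. By (13), the left side of (14) equals

$$\sum_m\int(v_m-\sigma_m)(p_m-\pi_m^\star)=T-(\hat\pi-\pi^\star)^\top(\hat z-z^\star).$$

The subtracted term is nonnegative, because $\hat\pi$ attains $C(\hat z)$ and $\pi^\star$ attains $C(z^\star)$. ∎

Taking $v_m\equiv q$ and $\hat\pi_m=q$ gives $D_m\le V$. This proves the statement about $\rho\ge V$ in Section II.

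*The hedged rule.* Take $v_m(t)=\psi(\hat\pi_m,\hat p_m(t))$. The gradient of the objective in (4) at $\hat\pi$ is $\hat z$, so first-order optimality gives $C(\hat z)=\hat\pi^\top\hat z$. Lemma 3 therefore applies.

Work on the event of Lemma 2 for $L$ and $U$, and evaluate both lines at $\hat p_m(t)$. According as $\sigma_m$ is $0$ or $1$, the quantity $D_m$ is at most

$$v_m(U-\hat\pi_m)\qquad\text{or}\qquad(1-v_m)(\hat\pi_m-L).$$

If $L\le\hat\pi_m\le U$, both expressions equal $H(\hat\pi_m-L,U-\hat\pi_m)$. Otherwise both are nonpositive. By Lemma 1(i) and (12),

$$T\le\sum_mA(\hat\pi_m)=M\rho.$$

Together with Lemma 1(ii), this proves (5).

*SAA.* Let $\hat z$ be the profile of the SAA plan and take $v_m(t)=\mathbf 1\{t\ge\hat z_m\}$. Applying (13) to the empirical law gives $\hat\pi$ as required by Lemma 3, with

$$\hat p_m\le\hat\pi_m\ \text{ where }v_m=1,\qquad\hat p_m\ge\hat\pi_m\ \text{ where }v_m=0.\tag{15}$$

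Let $r=\rho^2/(2V+2\rho)$ and $\omega(s)=\sqrt{2r}\,w(s)+r$. By (9), Lemma 2 applies to $L_1(s)=s-\omega(s)$ and $U_1(s)=s+\omega(s)$. These lines satisfy $L_1(0)\le0$ and $U_1(1)\ge1$, so $\max\{0,L_1\}$ and $\min\{1,U_1\}$ are nondecreasing on $[0,1]$. On the event of Lemma 2, (15) then gives $D_m\le\omega(\hat\pi_m)$. Hence

$$T\le M\big(\sqrt{2rV}+r\big)\le M\rho,$$

where we used $\sqrt{2rV}=\rho\sqrt{1-\rho/(V+\rho)}\le\rho-r$. This proves (6) and Theorem 1. ∎

## IV. PROOF OF THEOREM 2

Let $P_p$ be the law under which all the $Q_m$ equal one common Bernoulli($p$) variable. For any plan, put $\bar z=\frac1M\sum_m\min\{1,x_y+x_m\}$. Since $c_m\ge q$, under $P_p$ we have

$$J(x)\ge M\big(q\bar z+p(1-\bar z)\big),\qquad J^\star=M\min\{p,q\}.$$

Take $l<q<u$ with $H(q-l,u-q)>\rho$. A plan that succeeds under both $P_l$ and $P_u$ would satisfy $(q-l)\bar z\le\rho$ and $(u-q)(1-\bar z)\le\rho$. These imply $1\le\rho/H(q-l,u-q)$, which is false. Every plan thus fails under at least one of the two laws. Adding the two failure probabilities of an arbitrary rule gives

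$$F^\star\ge\frac12\sum_{k=0}^N\binom Nk\min\big\{l^k(1-l)^{N-k},\,u^k(1-u)^{N-k}\big\}.\tag{16}$$

Now fix $r'>I(\rho)$, let $s$ attain $g(r')$, and take $l=l_{r'}(s)$ and $u=u_{r'}(s)$. Since $g(r')>\rho$, (16) applies. Moreover $\mathrm{kl}(s,l)=\mathrm{kl}(s,u)=r'$, so by Stirling's formula the term $k=\lfloor Ns\rfloor$ equals $e^{-Nr'+o(N)}$. Letting $r'\downarrow I(\rho)$, and using $F^\star\le F_H$ and (5), proves the theorem. ∎

## V. PROOF OF THEOREM 3

At fixed confidence, a union bound over the months loses the constant. We replace it with a sharp Gaussian inequality, whose proof uses the following result of [17]. If $Y=\sum_j\lambda_j\xi_j^2$ is a finite sum with independent standard normal $\xi_j$, $\lambda_j\ge0$ and $\sum_j\lambda_j=1$, then

$$\mathbb P\{Y\ge y\}\le2\bar\Phi(\sqrt y)\qquad\text{for }y\ge1.54.\tag{17}$$

**Lemma 4:** Let $Z$ be a centered Gaussian vector whose coordinates have variance at most one. Let $\mu_i\ge0$ sum to one. For every $K\ge2$,

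$$\mathbb P\Big\{\sum_i\mu_i[K+Z_i]_+^2\ge4K^2\Big\}\le\bar\Phi(K).$$

*Proof:* Write $\|b\|^2=\sum_i\mu_ib_i^2$ and $\sum_i\mu_iZ_i=\tau\xi$, where $\xi$ is standard normal and $\tau\in[0,1]$. If $\tau=0$, take $\xi$ independent of $Z$. Set $\eta=1-\tau^2$ and $Z_i'=Z_i-\tau\xi$. Then $\sum_i\mu_iZ_i'=0$ and $\mathbb E\|Z'\|^2\le\eta$.

Decompose $Z'=b\xi+Z''$, with $b$ deterministic and $Z''$ independent of $\xi$. Write $\|Z''\|^2=c^2Y$, where $c^2=\mathbb E\|Z''\|^2$ and $Y$ is as in (17) and independent of $\xi$. If $c=0$, any such $Y$ will do. Since $\|b\|^2+c^2\le\eta$,

$$\|Z'\|^2\le\big(\|b\||\xi|+c\sqrt Y\big)^2\le\eta(\xi^2+Y).$$

Using $[a+y]_+^2\le([a]_++y)^2$ and averaging, we obtain

$$\sum_i\mu_i[K+Z_i]_+^2\le\Gamma:=[K+\tau\xi]_+^2+\eta(\xi^2+Y).$$

The lemma follows at once if $\eta=0$, so assume $\eta>0$. Since $\eta\le2(1-\tau)$,

$$\Gamma\le(K+\xi)^2+\eta(Y-K\xi)\qquad\text{when }\xi\ge0.\tag{18}$$

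Let $\mathcal E=\{\Gamma\ge4K^2\}$ and $\Lambda=\eta\varphi(K)/K$. We bound the three terms in

$$\mathbb P(\mathcal E)-\bar\Phi(K)=\mathbb P\{\mathcal E,\xi<0\}+\mathbb P\{\mathcal E,0\le\xi<K\}-\mathbb P\{\mathcal E^c,\xi\ge K\}.\tag{19}$$

*First term.* On this event $\xi^2+Y\ge y_0:=3K^2/\eta$. By Markov's inequality, followed by Jensen's inequality over the weights $\lambda_j$,

$$\mathbb P\{\xi^2+Y\ge y_0\}\le\tfrac12\mathbb E[\xi^2+Y-y_0+2]_+\le\tfrac12\mathbb E[\chi_2^2-y_0+2]_+=e^{1-y_0/2}.$$

The variable $\xi$ is symmetric, and $e^{-a/\eta}\le\eta e^{-a}$ for $a\ge1$. The first term is therefore at most

$$\frac e2\,\eta\,e^{-3K^2/2}=\frac e2\sqrt{2\pi}\,Ke^{-K^2}\Lambda\le0.125\,\Lambda.$$

*Second term.* Put $\xi=K-y$ with $0<y\le K$. By (18), $\mathcal E$ requires

$$Y\ge K^2-Ky+\frac{y(4K-y)}\eta\ge K^2+\frac{y(3K-y)}\eta.$$

By (17), and because $e^{a^2/2}\bar\Phi(a)$ decreases in $a$, this has probability at most $2\bar\Phi(K)e^{-y(3K-y)/(2\eta)}$. Also $\varphi(K-y)\le\varphi(K)e^{y(2K-y)/(2\eta)}$. The second term is therefore at most

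$$2\bar\Phi(K)\varphi(K)\int_0^\infty e^{-Ky/(2\eta)}dy=4\bar\Phi(K)\Lambda\le0.092\,\Lambda.$$

*Third term.* If $K\le\xi\le K+\eta/(2K)$ and $Y\le1.9$, then (18) gives

$$\Gamma-4K^2\le\eta\big(2+\tfrac1{16}+1.9-K^2\big)<0.$$

By (17), $\mathbb P\{Y\le1.9\}\ge0.83$. The subtracted probability is therefore at least

$$0.83\,\frac\eta{2K}\,\varphi\Big(K+\frac1{2K}\Big)\ge0.415\,e^{-17/32}\Lambda\ge0.24\,\Lambda.$$

Since $0.125+0.092<0.24$, expression (19) is negative. ∎

*Upper bounds.* Consider a sequence with $\rho\to0$ and $2\rho\sqrt{N/V}\to R$, and allow the law of $Q$ to change along it. We use the notation of Lemma 3 for either rule, and set

$$d_m=|v_m-\sigma_m|,\qquad e_m=1-2\sigma_m,\qquad X_m=\sqrt N(p_m-\hat p_m).$$

Then $D_m=e_md_m(p_m-\hat\pi_m)$. The DKW inequality [7] states that $\mathbb P\{\sup_t|X_m(t)|>y\}\le2e^{-2y^2}$, so $S=\max_m\sup_t|X_m(t)|$ is $O_P(1)$.

For SAA, (15) gives

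$$\sqrt ND_m\le d_me_mX_m.\tag{20}$$

For the hedged rule, suppose $d_m>0$ and evaluate $L$ and $U$ at $\hat p_m(t)$. By the definition of $\psi$, we have $\hat\pi_m\ge L+d_m(U-L)$ if $e_m=1$, and $\hat\pi_m\le U-d_m(U-L)$ if $e_m=-1$. Lemma 1(iii) gives $\sqrt{2NI(\rho)}\to R$ and hence, uniformly in $t$,

$$\sqrt ND_m\le d_m\big[e_mX_m+R\,w(\hat p_m)(1-2d_m)+o(1)\big].\tag{21}$$

In both cases $\sqrt ND_m\le d_m(S+O(1))$. Since $T\ge0$, it follows that $\sqrt NT=O_P(1)$.

Define the deterministic sets

$$B_m=\{t\in[0,1]:|p_m(t)-\pi_m^\star|\le N^{-1/4}\}.$$

By (14), $\sum_m\int_{B_m^c}d_m\le N^{1/4}T=o_P(1)$. Levels outside these sets thus contribute at most $o_P(1)$ to $\sqrt NT$.

Put $w_m=w(\pi_m^\star)$. These numbers are bounded away from zero, and they sum to $M\sqrt V$ by (12). Uniformly on $B_m$, we have $w(\hat p_m)=w_m+o_P(1)$. Choose $t_m\in B_m$ and set $Z_m=X_m(t_m)/w_m$, with $Z_m=0$ if $B_m$ is empty. Since $s(1-s)\le w(s)^2$, we have $\operatorname{Var}Z_m\le1+o(1)$. For $t\in B_m$,

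$$\mathbb E\big(X_m(t)-X_m(t_m)\big)^2\le|p_m(t)-p_m(t_m)|\le2N^{-1/4},$$

so $\int_{B_m}|X_m-w_mZ_m|=o_P(1)$.

We may therefore replace $X_m$ by $w_mZ_m$, and $w(\hat p_m)$ by $w_m$, when integrating (20) and (21) over $B_m$. For real $y$ and $d\in[0,1]$,

$$d\,(y+R-2Rd)\le\frac{[R+y]_+^2}{8R},\qquad d\,y\le\frac{[R/2+y]_+^2}{2R}.$$

Apply these with $y=e_mZ_m$. The right sides are nonnegative, so the integrals can be extended from $B_m$ to $[0,1]$. Writing

$$\Psi_K=\sum_m\frac{w_m}{M\sqrt V}\Big(z_m^\star[K+Z_m]_+^2+(1-z_m^\star)[K-Z_m]_+^2\Big),$$

we obtain

$$\frac{\sqrt N\,T}{M\sqrt V}\le\frac R2\cdot\frac{\Psi_K}{4K^2}+o_P(1),$$

with $K=R$ for the hedged rule and $K=R/2$ for SAA. Failure implies $T>M\rho$, and hence $\Psi_K\ge4K^2-o_P(1)$.

The $2M$ weights in $\Psi_K$ are deterministic and sum to one. Every subsequence has a further subsequence along which these weights and the covariance matrix of $(Z_1,\dots,Z_M)$ converge. This vector is a normalized sum of independent, centered, uniformly bounded vectors. By the Lindeberg theorem, it converges to a centered Gaussian vector with variances at most one.

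Apply Lemma 4 to the limit of $(Z_1,-Z_1,\dots,Z_M,-Z_M)$, and use the portmanteau theorem for the closed set $[4K^2,\infty)$. As the laws were arbitrary,

$$\limsup F_H\le\bar\Phi(R)\quad(R\ge2),\qquad\limsup F_S\le\bar\Phi(R/2)\quad(R\ge4).$$

*Lower bounds.* These hold for every $R>0$. Fix $b>1$ and apply (16) with $l=q-2b\rho$ and $u=q+2b\rho$, for which $H(q-l,u-q)=b\rho$. The two likelihoods cross at the empirical frequency

$$s=\ln\frac{1-l}{1-u}\Big/\ln\frac{u(1-l)}{l(1-u)}=q+O(\rho^2).$$

Writing $\hat p$ for the observed frequency, the right side of (16) equals $\frac12(P_l\{\hat p\ge s\}+P_u\{\hat p<s\})$. By the central limit theorem it tends to $\bar\Phi(bR)$. Letting $b\downarrow1$ gives $\liminf F^\star\ge\bar\Phi(R)$.

For SAA, take the law $P_p$ with $p=q+b\rho$. The empirical cost of any plan is at least

$$M\hat p+(q-\hat p)\sum_m(x_y+x_m),$$

with equality at $x=0$. If $\hat p<q$, SAA therefore buys nothing, and its excess cost is $Mb\rho>M\rho$. The probability of this event tends to $\bar\Phi(bR/2)$. Hence $\liminf F_S\ge\bar\Phi(R/2)$, and the stated limits follow.

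*Sample sizes.* For $\delta\le0.02$ we have $k_\delta>2$. The lower bounds, applied with $R<k_\delta$ for $F^\star$ and $R<2k_\delta$ for $F_S$, show that the sample sizes are asymptotically at least those in (7).

Suppose that $N_H$ exceeded its value in (7) by a fixed factor along a sequence $\varepsilon\to0$. Along a subsequence there would be sample sizes $N$ with $F_H>\delta$ and $2\rho\sqrt{N/V}\to R\in(k_\delta,\infty]$. A finite $R$ contradicts the limit just proved, and $R=\infty$ contradicts (5). The same argument, with $2k_\delta$ and (6), applies to SAA. Since $N^\star\le N_H$, (7) follows. ∎

## VI. NUMERICAL RESULTS

The case study of [1] has $M=12$, $q=1/4$, $\varepsilon=0.1$ and $\delta=10^{-3}$. Evaluating the finite-sample bounds gives the following values.

| Rule | Bound | Sufficient $N$ |
|---|---|---:|
| SAA | (1), from [1] | $7.3\cdot10^7$ |
| SAA | (2), from DKW | $18\,155$ |
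| SAA | Theorem 1 | $14\,827$ |
| Hedged | Theorem 1 | $3\,404$ |

Under the boundedness assumption of [1], the $10^5$ realizations used there were thus already enough for the intended guarantee. The expressions in (7) evaluate to about $1.6\cdot10^3$ for the optimal rule and $6.4\cdot10^3$ for SAA. These last two figures are asymptotic approximations, not certified sample sizes.

## VII. CONCLUSIONS

For bounded peaks with arbitrary dependence between months, we determined the worst-case sample size of the capacity problem to first order, both as $\delta\to0$ and as $\varepsilon\to0$ with $\delta\le0.02$. A single explicit rule attains it, and in the second limit SAA needs four times as much data. This comparison concerns worst cases and does not rank the two rules on each individual law.

The lower bounds use perfectly dependent months. If the months are known to be sampled independently, our upper bounds remain valid but may not be optimal. We leave open the exact constants in that model, as well as the limit $\varepsilon\to0$ for larger values of $\delta$.

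## REFERENCES

[1] G. Manganini, A. Falsone, J. Siroky, and M. Prandini, "A data-based approach to power capacity optimization."

[2] R. Levi, R. O. Roundy, and D. B. Shmoys, "Provably near-optimal sampling-based policies for stochastic inventory control models," *Mathematics of Operations Research*, vol. 32, 2007.

[3] R. Levi, G. Perakis, and J. Uichanco, "The data-driven newsvendor problem: New bounds and insights," *Operations Research*, vol. 63, 2015.

[4] W. C. Cheung and D. Simchi-Levi, "Sampling-based approximation schemes for capacitated stochastic inventory control models," *Mathematics of Operations Research*, vol. 44, 2019.

[5] Z. Chen and W. Ma, "Survey of data-driven newsvendor: Unified analysis and spectrum of achievable regrets," arXiv:2409.03505.

[6] Y. Xie, W. Ma, and L. Xin, "VC theory for inventory policies," arXiv:2404.11509.

[7] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, vol. 18, 1990.

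[8] O. Besbes and O. Mouchtaki, "How big should your data really be? Data-driven newsvendor: Learning one sample at a time," *Management Science*, vol. 69, 2023.

[9] H. Yang and M. Yuan, "Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization," arXiv:2611.25007.

[10] B. P. G. Van Parys, P. Mohajerin Esfahani, and D. Kuhn, "From data to decisions: Distributionally robust optimization is optimal," *Management Science*, vol. 67, 2021.

[11] R. Salač, M. Kupper, and T. Sutter, "Asymptotic optimality in data-driven decision making," arXiv:2507.15215.

[12] C. F. Manski, "Diversified treatment under ambiguity," *International Economic Review*, vol. 50, 2009.

[13] T. Kitagawa, S. Lee, and C. Qiu, "Treatment choice with nonlinear regret," arXiv:2205.08586.

[14] O. Besbes and A. Rieger, "Beyond expected profit: How risk aversion alters learning in the data-driven newsvendor," arXiv:2611.04310.

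[15] H. W. J. Reeve, "A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality," arXiv:2403.16651.

[16] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Annals of Mathematical Statistics*, vol. 23, 1952.

[17] G. J. Székely and N. K. Bakirov, "Extremal probabilities for Gaussian quadratic forms," *Probability Theory and Related Fields*, vol. 126, 2003.

[18] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
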